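# Reweighting a Random Codebook: The Exact Soft-Covering Exponent of Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft-covering lemma selects a word uniformly from a random codebook. We ask how much is gained if the selection probabilities may be chosen after the codebook is seen. For finite channels with uniform input that are symmetric under an abelian group, we find the exact exponent of the smallest total variation at every rate strictly between the mutual information and the logarithm of the channel's rank. Up to an explicit critical rate, no weighting and no subcode improves on the exponent of equal weights. Above that rate the exponent is strictly larger. It is attained by weights that are exponentially close to uniform and do not depend on the noise distribution. Both bounds fail with doubly exponentially small probability. On an interval above the critical rate, deleting a vanishing fraction of the codewords does equally well. For arbitrary finite channels we find the threshold rate for reweighting, which can be below the mutual information.

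## I. Weighted Soft Covering

Draw $e^{nR}$ codewords independently from $Q_{X^n}$, pick one uniformly, and send it through a memoryless channel. If $R>I(X;Y)$, Wyner's lemma [1] says that the output distribution is close to $Q_{Y^n}$. Cuff [2] proved that the total variation is exponentially small for all but a doubly exponentially small fraction of codebooks. He also illustrated, in low dimension, how much better carefully placed codewords can do.

There is an option between random and careful placement. A coding theorem often needs the codewords to be random, but the encoder is free to inspect them and then favor some over others. It may even discard most of them. The least error it can reach is the distance from $Q_{Y^n}$ to the convex hull of the codewords' output distributions. This distance limits every improvement of soft covering that keeps the random codebook.

Consider a binary symmetric channel with crossover probability $0<p<\frac12$ and uniform input. Let $\beta=1-2p$, and let $h$ be the binary entropy function. We show that reweighting does not change the exponent for $I(X;Y)<R\le h\big(\beta^2/(1+\beta^2)\big)$. Between that rate and $\log 2$, equal weights give the exponent $\frac12\big(R-\log(1+\beta^2)\big)$, while the best weights give exactly

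$$h^{-1}(R)\,\log\frac1\beta .$$

At a fixed rate, the first exponent is below $R/2$ and the second grows without bound as $p\to\frac12$. The table gives values in bits for $p=0.4$, where the critical rate is $0.235$.

| Rate | 0.2 | 0.5 | 0.65 | 0.9 | $\uparrow 1$ |
|---|---|---|---|---|---|
| Equal weights | 0.072 | 0.222 | 0.297 | 0.422 | 0.472 |
| Best weights | 0.072 | 0.255 | 0.387 | 0.734 | 1.161 |

The gain comes from cancellation. Small changes to the weights can set almost $e^{nR}$ Fourier coefficients of the input distribution to zero without inflating the others. Our main result is that no choice of weights has a better exponent.

## II. Literature

Han and Verdú [3] studied the best codebooks under the name resolvability. Exponential bounds for random codebooks appear in [4] and [2]. Yagli and Cuff [5] found the exact exponent of the expected total variation with equal weights and noted that the distance concentrates doubly exponentially around its mean. Yassaee [6] refined the asymptotics, and [7] treats classical-quantum channels. These exact results concern uniform selection from the whole codebook. They give no lower bound for weights that depend on it.

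He, Pradhan and Winter [8] show that designed codes can beat random ones. They also consider nonuniform messages, with an exact error exponent for noiseless channels and bounds for noisy ones.

For linear codes it is standard to bound the distance by Parseval's identity [9], [10]. On the binary symmetric channel, a code whose dual has the Gilbert–Varshamov weight distribution reaches the high-rate value above in this way. We use the same Fourier step. What is new is that an unstructured codebook can be made to reach this value and cannot be made to exceed it. The high-rate branch resembles Gallager's expurgated exponent [11].

Optimized weights on random points are also studied in kernel quadrature [12], [13], where the error is a Hilbert norm. Our construction of weights adapts the symmetrization and contraction argument that Talagrand [14] used to sample subspaces of $L_1$. The threshold for general channels combines the converse method of Watanabe and Hayashi [15] with the relative-entropy cost of importance sampling [16]. A related selection problem is treated in [17].

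## III. Main Results

Logarithms are natural. The codebook $\mathcal C$ consists of $M=\lceil e^{nR}\rceil$ independent words $\mathbf X_m\sim Q_{X^n}$. For a probability vector $w$, define

$$P_{Y^n|\mathcal C,w}=\sum_{m=1}^M w_m\,Q_{Y^n|X^n=\mathbf X_m},\qquad \Delta(\mathcal C)=\min_w\|P_{Y^n|\mathcal C,w}-Q_{Y^n}\|_{TV}.$$

An event holds *with overwhelming probability* if, for some $\gamma>0$ and all large $n$, it fails with probability at most $\exp(-e^{\gamma n})$.

By a *symmetric channel* we mean that $X$ is uniform on a finite abelian group $G$ of order $q$ and

$$Y=(S,\;X+Z),$$

where $(S,Z)$ is independent of $X$. The state $S$ has a positive distribution $\pi$ on a finite set $\mathcal S$. This covers additive-noise channels. It also covers erasure channels and all finite binary-input output-symmetric channels, after splitting some outputs into equally likely copies, which does not affect total variation.

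For a function $f$ on $G$ or $G^n$, let $\langle f\rangle$ be its uniform average and let $\|f\|_p=\langle|f|^p\rangle^{1/p}$. For a character $\chi$, let $\hat f(\chi)=\langle f\bar\chi\rangle$. The trivial character is $1$, and $\ell^p$ norms on characters use counting measure.

Let $\nu_s(z)=q\,\mathbb P(Z=z\mid S=s)$ and $\Omega=\{(s,\chi):\hat\nu_s(\chi)\ne0\}$. For a distribution $P$ on $\Omega$, put

$$J(P)=D(P_S\|\pi)-\tfrac12H_P(\chi|S)-\mathbb E_P\log|\hat\nu_S(\chi)|.$$

Define

$$\Phi(\rho)=\begin{cases}\log\sum_s\pi(s)\|\nu_s\|_{1/(1-\rho)},&0\le\rho\le\frac12,\\[1mm] \max_P\big[(\rho-\frac12)H_P(\chi)-J(P)\big],&\rho\ge\frac12,\end{cases}\tag{1}$$

$$E_a(R)=\sup_{0\le\rho\le a}\,[\rho R-\Phi(\rho)],\qquad a\in\{\tfrac12,1,\infty\}.$$

The exponent of [5] for equal weights is $E_{1/2}$. When there is only one state, the second line of (1) equals $\log\|\hat\nu\|_{\ell^{1/\rho}}$.

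Let $P^*(s)\propto\pi(s)\|\nu_s\|_2$ and $P^*(\chi|s)=|\hat\nu_s(\chi)|^2/\|\nu_s\|_2^2$. Substitution gives

$$J(P)=\tfrac12D(P\|P^*)+\tfrac12D(P_S\|P_S^*)-\log\sum_s\pi(s)\|\nu_s\|_2.\tag{2}$$

Thus $J$ is strictly convex with minimizer $P^*$, and the two lines of (1) agree at $\rho=\frac12$.

Let $R_{1/2}$ and $R_1$ be the values of $H_P(\chi)$ at the maximizers in (1) for $\rho=\frac12$ and $\rho=1$. The *critical rate* is $R_{1/2}=H_{P^*}(\chi)$. Let $R_\infty$ be the logarithm of the number of characters that occur in $\Omega$. This number is the rank of the channel matrix. The function $E_\infty$ is convex, finite for $R\le R_\infty$, and infinite for $R>R_\infty$.

**Theorem 1 (Lower bound for all weights).** *For a symmetric channel, $I(X;Y)<R<R_\infty$ and $\varepsilon>0$, with overwhelming probability*

$$\Delta(\mathcal C)\ge e^{-n(E_\infty(R)+\varepsilon)}.$$

**Theorem 2 (Matching weights).** *Fix $G$, $\mathcal S$ and $0<\varepsilon<R$. With overwhelming probability there is a probability vector $w$ with $\max_m|Mw_m-1|\le e^{-\varepsilon n/5}$ such that*

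$$\|P_{Y^n|\mathcal C,w}-Q_{Y^n}\|_{TV}\le e^{-n(E_\infty(R-\varepsilon)-\varepsilon)}$$

*holds simultaneously for all symmetric channels with these alphabets. The distance is zero for channels with $R_\infty<R-\varepsilon$.*

Together these give $-\frac1n\log\Delta(\mathcal C)\to E_\infty(R)$ almost surely for $I(X;Y)<R<R_\infty$. By Lemma 1 below, this exceeds the equal-weight exponent exactly when $R>R_{1/2}$, and such rates exist whenever $I(X;Y)<R_\infty$.

**Theorem 3 (Deleting codewords).** *Consider a symmetric channel with $I(X;Y)<R_\infty$. Let $R_{1/2}<R<R_\infty$ and $\varepsilon>0$. With overwhelming probability, one can delete an exponentially small fraction of $\mathcal C$ so that equal weights on the rest give total variation at most $e^{-n(E_1(R)-\varepsilon)}$. If also $R\le R_1$, this matches Theorem 1.*

**Theorem 4 (Threshold for any channel).** *Let $Q_X$ and $W=Q_{Y|X}$ be arbitrary, on finite alphabets, and put*

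$$R^*=\min_{P:\,PW=Q_Y}\big[I(P,W)+D(P\|Q_X)\big].$$

*In probability, $\Delta(\mathcal C)\to0$ if $R>R^*$, and $\Delta(\mathcal C)\to1$ if $R<R^*$.*

For example, take the channel from [3] with two noiseless binary inputs and a third input that produces a fair bit. With $Q_X$ uniform, the minimizer is $(\frac14,\frac14,\frac12)$, and $R^*=\log\frac32<\frac23\log2=I(X;Y)$.

The proofs begin with the shape of the exponent.

**Lemma 1.** *Suppose that $I(X;Y)<R_\infty$.*

*(a) We have $I(X;Y)\le R_{1/2}<R_1\le R_\infty$. For $a\in\{\frac12,1\}$ and $R\le R_a$, we have $E_\infty(R)=E_a(R)$.*

*(b) For $R_{1/2}<R<R_\infty$,*

$$E_\infty(R)=\tfrac R2+\min_{H_P(\chi)\ge R}J(P)\;>\;\tfrac R2-\Phi(\tfrac12)=E_{1/2}(R).$$

*(c) Let $I(X;Y)<R<R_{1/2}$, and let $\rho$ attain $E_{1/2}(R)$. Then $\rho>0$, and every $P$ satisfies*

$$\tfrac R2+J(P)\ge E_{1/2}(R)+(\tfrac12-\rho)\big(R-H_P(\chi)\big).\tag{3}$$

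*Moreover, $\frac R2+J(P)>E_{1/2}(R)$ whenever $H_P(\chi)\le R$.*

*Proof.* The Hausdorff–Young inequality states that $\|\hat\nu\|_{\ell^{1/\rho}}\le\|\nu\|_{1/(1-\rho)}$ for $0<\rho\le\frac12$. For $\rho<\frac12$, a probability density gives equality only if it is uniform on a coset of a subgroup [18]. Apply the Gibbs variational principle first to $\chi$ and then to $S$:

$$-J(P)-(\tfrac12-\rho)H_P(\chi|S)\le\log\sum_s\pi(s)\|\hat\nu_s\|_{\ell^{1/\rho}}\le\Phi(\rho).\tag{4}$$

Equality in the first step requires $P_S$ to be positive and $P(\chi|s)\propto|\hat\nu_s(\chi)|^{1/\rho}$. Taking $P=P^*$ gives

$$\Phi(\rho)\ge\Phi(\tfrac12)-(\tfrac12-\rho)R_{1/2},\qquad0\le\rho\le\tfrac12.\tag{5}$$

(a) On $[0,\frac12]$ the function $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi'(0)=I(X;Y)$. Hence (5) gives $I(X;Y)\le2\Phi(\frac12)\le R_{1/2}$.

Suppose that $R_{1/2}=R_\infty$. Then every character occurring in $\Omega$ has the same $P^*$-probability as the trivial one, which forces $|\hat\nu_s(\chi)|=1$ for all $s$. Given $S$, these characters are constant on the support of $Z$. That support therefore has at most $qe^{-R_\infty}$ elements, and $I(X;Y)\ge R_\infty$. This is a contradiction.

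So the concave function $H_P(\chi)$ is not maximal at $P^*$, while $J$ is stationary at this interior point. Some $P$ therefore has a larger value of $\frac12H_P(\chi)-J(P)$. Since $J\ge J(P^*)$, it follows that $R_1>R_{1/2}$. The last claim follows from $\Phi(\rho)\ge\Phi(a)+(\rho-a)R_a$ for $\rho\ge a$.

(b) By (5), $E_{1/2}(R)$ is attained at $\rho=\frac12$. By Lagrange duality, the supremum over $\rho\ge\frac12$ equals the stated minimum plus $R/2$. The inequality is strict because $P^*$ is infeasible.

(c) We have $\rho>0$ because $\Phi'(0)<R$. Inequality (3) follows from (4) and $H_P(\chi|S)\le H_P(\chi)$. Now suppose that $H_P(\chi)\le R$ and $\frac R2+J(P)=E_{1/2}(R)$.

If $\rho=\frac12$, then $P=P^*$, which contradicts $R<R_{1/2}$. If $\rho<\frac12$, then $H_P(\chi|S)=H_P(\chi)=R$ and both steps of (4) are equalities. Each $\nu_s$ is uniform on a coset, so $P(\cdot|s)$ is uniform on the support of $\hat\nu_s$. Since $\chi$ is independent of $S$, these supports coincide. Then $R=R_\infty$, again a contradiction. ∎

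Bold letters denote sequences, and $\nu_{\mathbf s}$ is the product density. The symbol $\lesssim$ hides a factor polynomial in $n$ that depends only on the alphabets. We use two elementary estimates.

First, if $\xi_m$ are independent, centered and at most $1$, then $e^u\le1+u+u^2$ for $u\le1$ gives

$$\mathbb E\exp\Big(\sum_m\xi_m\Big)\le\exp\Big(\sum_m\mathbb E\xi_m^2\Big).\tag{6}$$

Second, let $U$ be the class of all characters of $G^n$ with a given type $u$. Then $e^{nH(u)}\lesssim|U|\le e^{nH(u)}$, and

$$\mathbb E\,\|\mathbf 1_U\,\hat\nu_{\mathbf S}\|_{\ell^2}\lesssim\max_{P:\,P_\chi=u}e^{-nJ(P)},\tag{7}$$

where an empty maximum is zero. To see this, split the left side by the joint type $P$ of $(\mathbf s,\boldsymbol\chi)$. The state has type $P_S$ with probability at most $e^{-nD(P_S\|\pi)}$. There are then at most $e^{nH_P(\chi|S)}$ characters, each with coefficient of modulus $\exp(n\mathbb E_P\log|\hat\nu_S(\chi)|)$.

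Let $\Lambda(r)$ be the union of the type classes of characters that have at most $e^{nr}$ elements. For $r\ge0$ it contains the trivial character and is closed under conjugation, and $|\Lambda(r)|\lesssim e^{nr}$. The orthogonal projection $\Pi$ onto the span of a set $\Lambda$ of characters satisfies

$$\|\Pi f\|_\infty\le|\Lambda|^{1/2}\|f\|_2.\tag{8}$$

To bound all weights at once, we construct one test that separates every codeword from the target.

**Lemma 2.** *For each $\mathbf s$, let $\varphi_{\mathbf s}:G^n\to\mathbb R$ satisfy $\langle\varphi_{\mathbf s}\rangle=0$, $\|\varphi_{\mathbf s}\|_\infty\le B$ and $\sqrt M\|\varphi_{\mathbf s}\|_2\le B$. Suppose that $k(\mathbf x)=\mathbb E\,\varphi_{\mathbf S}(\mathbf x+\mathbf Z)$ satisfies*

$$k(0)\ge1,\qquad k\ge-1/L,\qquad\sqrt M\|k\|_2\le1/L.$$

*Then $\Delta(\mathcal C)\ge1/(4BL)$, except with probability at most $(2|\mathcal S|^nq^n+M)e^{1-L/2}$.*

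*Proof.* Let $f(\mathbf s,\mathbf y)=\sum_m\varphi_{\mathbf s}(\mathbf y-\mathbf X_m)$. Its mean under $Q_{Y^n}$ is zero. By (6), $|f(\mathbf s,\mathbf y)|>BL$ has probability at most $2e^{1-L}$ at each point.

When codeword $j$ is sent, the mean of $f$ is $k(0)+\sum_{m\ne j}k(\mathbf X_j-\mathbf X_m)$. Condition on $\mathbf X_j$ and apply (6) to $\xi_m=-Lk(\mathbf X_j-\mathbf X_m)$, which is centered because $\langle k\rangle=0$. This mean is below $\frac12$ with probability at most $e^{1-L/2}$.

Outside these events, $|f|\le BL$, and $f$ has mean at least $\frac12$ under every mixture of the codewords. The means of $f$ under two distributions differ by at most $2BL$ times their total variation. ∎

**Proof of Theorem 1.** We apply Lemma 2 with $L=e^{cn}$ for a small $c>0$.

*Case 1: $R<R_{1/2}$.* Write $E=E_\infty(R)=E_{1/2}(R)$, and take $\rho$ as in Lemma 1(c). Tilt the law $Q_{SZ}$ of $(S,Z)$ to

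$$V(s)\propto\pi(s)\|\nu_s\|_{1/(1-\rho)},\qquad V(z|s)\propto\nu_s(z)^{1/(1-\rho)},$$

and put $r=\log q-H_V(Z|S)$. Direct computation shows that $r$ is the left derivative of $\Phi$ at $\rho$ and that $D(V\|Q_{SZ})=\rho r-\Phi(\rho)$. Optimality of $\rho$ gives $r\le R$, with equality if $\rho<\frac12$. In either case,

$$D(V\|Q_{SZ})+\tfrac12(R-r)=E.$$

Choose joint types $V_n\to V$ with the same support as $V$. Their conditional type classes occupy a fraction $\mu=e^{-nr+o(n)}$ of $G^n$. Define

$$\psi_{\mathbf s}(\mathbf z)=\min\{1,(M\mu)^{-1/2}\}\,\mathbf 1\{(\mathbf s,\mathbf z)\text{ has type }V_n\},\qquad\kappa(\mathbf x)=\mathbb E\,\psi_{\mathbf S}(\mathbf x+\mathbf Z).$$

Then $0\le\psi_{\mathbf s}\le1$, $\|\psi_{\mathbf s}\|_2\le M^{-1/2}$, $\kappa\ge0$ and $\kappa(0)=e^{-nE+o(n)}$.

We have $\hat\kappa=\mathbb E[\hat\psi_{\mathbf S}\overline{\hat\nu_{\mathbf S}}]$. For a class $U$ of type $u$, Cauchy–Schwarz and (7) give

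$$\|\mathbf 1_U\hat\kappa\|_{\ell^1}\lesssim\max_{P:\,P_\chi=u}e^{-n(R/2+J(P))}.\tag{9}$$

By Lemma 1(c) and compactness, there is $\delta_0>0$ such that $\frac R2+J(P)\ge E+\delta_0$ whenever $H_P(\chi)\le R+\delta_0$. Fix $0<\delta<\min\{\delta_0,\varepsilon\}$, and let $\Pi$ project onto $\Lambda(R+\delta)$. Summing (9) over the classes in this set gives

$$\|\Pi\kappa\|_\infty\le e^{-n(E+\delta_0)+o(n)}.$$

Every other class has $H(u)>R+\delta$. Since $\kappa$ is permutation invariant, $\hat\kappa$ is constant on each class. By (9) and (3),

$$\sqrt M\,\|\mathbf 1_U\hat\kappa\|_{\ell^2}=\sqrt{M/|U|}\;\|\mathbf 1_U\hat\kappa\|_{\ell^1}\lesssim e^{-n(E+\rho(H(u)-R))}.$$

Hence $\sqrt M\|\kappa-\Pi\kappa\|_2\lesssim e^{-n(E+\rho\delta)}$.

Take $\varphi_{\mathbf s}=2(\psi_{\mathbf s}-\Pi\psi_{\mathbf s})/\kappa(0)$, so that $k=2(\kappa-\Pi\kappa)/\kappa(0)$. For large $n$, the conditions on $k$ hold with $L=e^{n\rho\delta/2}$. By (8), those on $\varphi$ hold with $B=e^{n(E+\delta/2)+o(n)}$. Lemma 2 completes this case.

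*Case 2: $R_{1/2}\le R<R_\infty$.* By continuity, choose $R'\in(R,R_\infty)$ with $E_\infty(R')<E_\infty(R)+\varepsilon/2$. Take a minimizer in Lemma 1(b) at rate $R'$. By convexity we may assume that it is invariant under $\chi\mapsto\bar\chi$. Move it toward $P^*$ until $H_P(\chi)$ lies in $(R,R')$. This does not increase $J$. The resulting $P$ is conjugation invariant and positive on $\Omega$, and

$$H_P(\chi)>R,\qquad J(P)+\tfrac12H_P(\chi)\le E_\infty(R').\tag{10}$$

Let $a(x)=\mathbb E_P\,\chi(x)$. This function is real and $a(0)=1$. Also $-1<a\le1$, because the trivial character has positive probability.

The natural choice of $k$ is $\prod_ja(x_j)$, but this product can have negative values of constant size. We remove them by analytic continuation, at a small cost in the exponent.

Let $P_0$ be the law under which $S\sim\pi$ and $\chi=1$. For complex $\zeta$, put

$$P_\zeta=\zeta P+(1-\zeta)P_0,\qquad a_\zeta(x)=\sum_{s,\chi}P_\zeta(s,\chi)\chi(x)=1-\zeta(1-a(x)).$$

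Choose $b\in(\frac12,1)$ with $b(1-a(x))\le1$ for all $x$. Then $a_b\ge0$. On the disc $|\zeta-b|\le b$ we have $|a_\zeta|\le a_b+b(1-a)=1$, and the point $1$ is interior to this disc.

Let $\zeta(t)$ be a Möbius map of the unit disc onto this disc with $\zeta(0)=1$. Define $t_0$ by $\zeta(t_0)=b$, so that $|t_0|<1$. For $\sigma\in(0,\frac12)$, to be chosen below, define a linear functional on analytic functions by

$$TF=\sum_{0\le i\le\sigma n}\frac{F^{(i)}(0)}{i!}\,t_0^{\,i}.$$

Cauchy's estimates give

$$|TF-F(t_0)|\le\frac{|t_0|^{\sigma n}}{1-|t_0|}\sup_{|t|<1}|F|,\qquad|TF|\le2\sigma^{-\sigma n}\sup_{|t|=\sigma}|F|.\tag{11}$$

Put $A(\mathbf s,\boldsymbol\chi)=T\big[\prod_jP_{\zeta(t)}(s_j,\chi_j)\big]$. By linearity and the first bound in (11), uniformly in $\mathbf x$,

$$\sum_{\mathbf s,\boldsymbol\chi}A(\mathbf s,\boldsymbol\chi)\boldsymbol\chi(\mathbf x)=T\Big[\prod_ja_{\zeta(t)}(x_j)\Big]=\prod_ja_b(x_j)+O(|t_0|^{\sigma n}).\tag{12}$$

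Since $P$ is positive on $\Omega$, we have $|P_{\zeta(t)}|\le(1+C\sigma)P$ for $|t|=\sigma$, with $C$ independent of $\sigma$. The second bound in (11) gives

$$|A|\le2e^{n\theta}P^n,\qquad\theta=\sigma\log(1/\sigma)+C\sigma.\tag{13}$$

Let $\mathcal T\subset\Omega^n$ consist of the sequences whose joint type is within $\delta$ of $P$. Then $P^n(\mathcal T^c)\le e^{-c_\delta n}$ for some $c_\delta>0$ and large $n$. Choose $\sigma$ so that $\theta<\min\{\delta,c_\delta\}$, and define

$$\varphi_{\mathbf s}(\mathbf y)=2\operatorname{Re}\sum_{\boldsymbol\chi:\,(\mathbf s,\boldsymbol\chi)\in\mathcal T}\frac{A(\mathbf s,\boldsymbol\chi)}{\pi^n(\mathbf s)\,\overline{\hat\nu_{\mathbf s}(\boldsymbol\chi)}}\,\boldsymbol\chi(\mathbf y).$$

For small $\delta$ the trivial character does not occur, so $\langle\varphi_{\mathbf s}\rangle=0$. The corresponding $k$ is $2\operatorname{Re}\sum_{\mathcal T}A(\mathbf s,\boldsymbol\chi)\boldsymbol\chi$. By (12) and (13), it differs from $2\prod_ja_b(x_j)$ by an exponentially small amount, uniformly in $\mathbf x$. Thus $k(0)\to2$, and the negative part of $k$ is exponentially small.

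It remains to bound the norms. Write $\eta$ for positive quantities that tend to zero with $\delta$. For large $n$, (13) gives

$$\|k\|_2^2\le16e^{2n\theta}\max_{(\mathbf s,\boldsymbol\chi)\in\mathcal T}P_\chi^n(\boldsymbol\chi)\le e^{-n(H_P(\chi)-\eta)}.$$

By (10), $\sqrt M\|k\|_2$ is exponentially small once $\delta$ is small.

The sum defining $\varphi_{\mathbf s}$ has at most $e^{n(H_P(\chi|S)+\eta)}$ terms. By (13), each coefficient has modulus at most $e^{n(J(P)-H_P(\chi|S)/2+\eta)}$. Therefore

$$\|\varphi_{\mathbf s}\|_2\le e^{n(J(P)+\eta)},\qquad\|\varphi_{\mathbf s}\|_\infty\le e^{n(J(P)+H_P(\chi|S)/2+\eta)}.$$

By (10) we may take $B=e^{n(E_\infty(R')+\eta)}$. Choosing first $\delta$ and then $c$ small enough, Lemma 2 gives the theorem. ∎

For the upper bound, call a real function $f$ on $G^n$ *admissible* if $\|f\|_\infty\le1$ and $\|f\|_2^2\le1/M$.

**Lemma 3.** *Let $\mathcal F$ be a finite family of admissible functions. Let $\Lambda$ be a conjugation-closed set of characters containing the trivial one, and let $L\ge1$ satisfy $|\Lambda|L^4\le M$. Except with probability at most $6(|\mathcal F|+q^n)e^{-L/16}$, there is a probability vector $w$ with $|Mw_m-1|\le1/L$ for all $m$ such that*

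$$\sum_mw_m\boldsymbol\chi(\mathbf X_m)=\langle\boldsymbol\chi\rangle\quad(\boldsymbol\chi\in\Lambda),\qquad\Big|\sum_mw_mf(\mathbf X_m)-\langle f\rangle\Big|\le\frac LM\quad(f\in\mathcal F).$$

*Proof.* For a real function $p$ in the span of $\Lambda$ and a vector $c\in\mathbb R^{\mathcal F}$, put

$$g=p+\sum_fc_ff,\qquad N(p,c)=\frac ML\|g\|_1+L\|c\|_{\ell^1}.$$

Let $K=\sum_{\boldsymbol\chi\in\Lambda}\boldsymbol\chi$, so that $\Pi g(\mathbf x)=\langle K(\mathbf x-\cdot)\,g\rangle$. Let $\mathcal K$ consist of the $q^n$ translates of $L^2K/M$ and the functions $f-\Pi f$ for $f\in\mathcal F$. We have $\|K\|_\infty=\|K\|_2^2=|\Lambda|$. Together with (8), this shows that every $v\in\mathcal K$ has $\|v\|_\infty\le2$ and $\|v\|_2^2\le1/M$.

Let $\epsilon_m$ be independent random signs. The decomposition $g=\Pi g+\sum_fc_f(f-\Pi f)$ gives

$$\Xi:=\sup_{N\le1}\Big|\sum_m\epsilon_mg(\mathbf X_m)\Big|\le\frac1L\max_{v\in\mathcal K}\Big|\sum_m\epsilon_mv(\mathbf X_m)\Big|.$$

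By (6), $\mathbb Ee^{L\Xi/2}\le2e^{1/4}|\mathcal K|\le3|\mathcal K|$. Now define

$$D_1=\sup_{N\le1}\Big|\sum_mg(\mathbf X_m)-M\langle g\rangle\Big|,\qquad D_2=\sup_{N\le1}\Big|\sum_m|g(\mathbf X_m)|-M\|g\|_1\Big|.$$

Inside the expectation of a convex increasing function, symmetrization replaces a centered supremum by twice its version with random signs. The contraction principle [19, Theorem 4.12] then replaces $|g|$ by $g$ at the cost of another factor of two. Hence $\mathbb Ee^{LD_i/8}\le\mathbb Ee^{L\Xi/2}$ for $i=1,2$. By Markov's inequality, $D_1,D_2\le\frac12$ except with the stated probability.

On that event, $M\|g\|_1\le\sum_m|g(\mathbf X_m)|+N/2$ for every $(p,c)$. Substituting this in the definition of $N$ gives

$$\Big|M\langle g\rangle-\sum_mg(\mathbf X_m)\Big|\le\frac N2\le\frac1L\sum_m|g(\mathbf X_m)|+L\|c\|_{\ell^1}.$$

By the Hahn–Banach theorem, there are numbers $|u_m|\le1/L$ and $|d_f|\le L$ such that, for every $(p,c)$,

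$$M\langle g\rangle-\sum_mg(\mathbf X_m)=\sum_mu_mg(\mathbf X_m)+\sum_fd_fc_f.$$

Set $w_m=(1+u_m)/M$. Taking $c=0$ gives the equalities, including $\sum_mw_m=1$. Taking $p=0$ and $c$ a coordinate vector gives the inequalities. ∎

**Proof of Theorem 2.** Take $L=e^{\varepsilon n/5}$ and $\Lambda=\Lambda(R-\varepsilon)$. Then $|\Lambda|L^4\le M$ for large $n$. Write $\mu(T)=|T|/q^n$. Let $\mathcal F$ contain two kinds of admissible functions:

- the real and imaginary parts of $\boldsymbol\chi/\sqrt M$, for every character;
- $\mathbf x\mapsto\mathbf 1_T(\mathbf y-\mathbf x)/\sqrt{M\mu(T)}$, for every $\mathbf y$, every $\mathbf s$, and every conditional type class $T\subset G^n$ given $\mathbf s$ with $M\mu(T)\ge1$.

This family has exponential size and does not depend on the law of $(S,Z)$. Lemma 3 provides $w$ with overwhelming probability. With $(w*f)(\mathbf y)=\sum_mw_mf(\mathbf y-\mathbf X_m)$, the total variation is

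$$\tau=\tfrac12\,\mathbb E_{\mathbf S}\|w*\nu_{\mathbf S}-1\|_1.$$

Let $0\le\rho\le\frac12$. The density $\nu_{\mathbf s}$ is a mixture of the densities $\mathbf 1_T/\mu(T)$. By Hölder's inequality, $T$ has weight at most $\|\nu_{\mathbf s}\|_{1/(1-\rho)}\,\mu(T)^\rho$ in this mixture. Also,

$$\|w*\mathbf 1_T/\mu(T)-1\|_1\le2L\,(M\mu(T))^{-\rho}.$$

This follows from Lemma 3 if $M\mu(T)\ge1$, and from the trivial bound $2$ otherwise. Summing over $T$ and averaging over $\mathbf S$ gives $\tau\lesssim Le^{-n(\rho R-\Phi(\rho))}$.

Now let $\rho\ge\frac12$. For any probability vector $w$, Parseval's identity and (7) give

$$\tau\lesssim\max_{\boldsymbol\chi\ne1}\Big(\Big|\sum_mw_m\boldsymbol\chi(\mathbf X_m)\Big|\max_{P:\,P_\chi=\operatorname{type}(\boldsymbol\chi)}e^{-nJ(P)}\Big).\tag{14}$$

For our weights, the sum vanishes at every nontrivial character in $\Lambda$. Outside $\Lambda$ it has modulus at most $2L/\sqrt M$. There $H_P(\chi)>R-\varepsilon$, so $J(P)\ge(\rho-\frac12)(R-\varepsilon)-\Phi(\rho)$. Thus $\tau\lesssim Le^{-n(\rho(R-\varepsilon)-\Phi(\rho))}$.

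The polynomial factors depend on neither $\rho$ nor the channel. Optimizing over $\rho$ proves the theorem. ∎

**Proof of Theorem 3.** We use the Gram–Schmidt walk theorem [20]. Given vectors $v_m$ of Euclidean norm at most one and $y\in[0,1]^M$, it provides a random $b\in\{0,1\}^M$ such that, for all vectors $\theta$,

$$\mathbb E\exp\Big(\theta\cdot\sum_m(b_m-y_m)v_m\Big)\le e^{C|\theta|^2},$$

where $C$ is an absolute constant.

Assume $\varepsilon<R$, and take $w$, $L$ and $\Lambda$ from the preceding proof. Put $y_m=Mw_m/(1+1/L)$. Let $U_{\boldsymbol\chi}$ be the type class of $\boldsymbol\chi$, and let $e_m$ be the $m$th coordinate vector of $\mathbb R^M$. The vectors

$$\Big(\big(\boldsymbol\chi(\mathbf X_m)/|U_{\boldsymbol\chi}|^{1/2}\big)_{\boldsymbol\chi},\;e_m\Big),$$

viewed as real vectors, have squared norm equal to one plus the number of types. Normalize them and apply the theorem.

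The sum $\sum_m(b_m-y_m)\boldsymbol\chi(\mathbf X_m)$ can be read from the first block by a functional of norm $\lesssim|U_{\boldsymbol\chi}|^{1/2}$. It can also be read from the second block by one of norm $\lesssim M^{1/2}$. A union bound over the $q^n$ characters yields a single $b$ with

$$\Big|\sum_m(b_m-y_m)\boldsymbol\chi(\mathbf X_m)\Big|\lesssim\min\{|U_{\boldsymbol\chi}|,M\}^{1/2}\quad\text{for all }\boldsymbol\chi.$$

Keep the codewords with $b_m=1$. The trivial character shows that, for large $n$, at most a fraction $2/L$ is deleted.

The average of a nontrivial character over the remaining words has modulus $\lesssim|U_{\boldsymbol\chi}|^{1/2}/M$ in $\Lambda$, and $\lesssim L/\sqrt M$ outside $\Lambda$. In the first case $|U_{\boldsymbol\chi}|\le M$, and in the second $|U_{\boldsymbol\chi}|>e^{nR}/L^5$. For $\frac12\le\rho\le1$, both bounds are therefore $\lesssim L^4M^{-\rho}|U_{\boldsymbol\chi}|^{\rho-1/2}$.

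By (14) and (1), the total variation is $\lesssim L^4e^{-n(\rho R-\Phi(\rho))}$. Lemma 1(b) shows that $E_1(R)$ is attained in this range of $\rho$. Lemma 1(a) gives $E_1(R)=E_\infty(R)$ for $R\le R_1$. ∎

**Proof of Theorem 4.** Remove all letters of probability zero.

Let $R>R^*+\delta$ with $\delta>0$. Let $P$ attain $R^*$, and put $\ell=P^n/Q_{X^n}$. Start with the unnormalized weights $\ell(\mathbf X_m)/M$. As in [2], split the output measure according to whether the pair $(\mathbf x,\mathbf y)$ lies in

$$\mathcal A=\big\{\ell(\mathbf x)W^n(\mathbf y|\mathbf x)\le e^{n(R^*+\delta)}Q_{Y^n}(\mathbf y)\big\}.$$

The expected output measure is $Q_{Y^n}$. The part outside $\mathcal A$ has expected mass $(P\times W)^n(\mathcal A^c)$, which vanishes by the law of large numbers. The density of the other part relative to $Q_{Y^n}$ has variance at most $e^{n(R^*+\delta)}/M$ at each point. The expected $L^1$ error therefore vanishes. Normalizing the weights at most doubles this error.

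Now let $R<R^*$, and put $F(P)=\sum_xP(x)D(W(\cdot|x)\|Q_Y)$. Call a type $P$ *near* if $\|PW-Q_Y\|_{TV}\le2\delta$. By compactness, we can choose $\delta>0$ so that every near type has $F(P)+D(P\|Q_X)\ge R+3\delta$. By Markov's inequality, with probability tending to one, each type $P$ has at most $Me^{-n(D(P\|Q_X)-\delta)}$ codewords.

Let $\mathcal B$ contain all outputs whose type is more than $\delta$ from $Q_Y$. For each codeword $\mathbf X_m$ of a near type $P$, also include the set

$$\big\{\mathbf y:W^n(\mathbf y|\mathbf X_m)\ge e^{n(F(P)-\delta)}Q_{Y^n}(\mathbf y)\big\}.$$

This set has $Q_{Y^n}$-probability at most $e^{-n(F(P)-\delta)}$, so a union bound gives $Q_{Y^n}(\mathcal B)\to0$. By Chebyshev's inequality, $W^n(\mathcal B|\mathbf X_m)\to1$ uniformly in $m$. Here we use the likelihood ratio for near types and the output type for the others. Every mixture therefore has total variation tending to one from $Q_{Y^n}$. ∎

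## IV. Applications

A random wiretap code assigns a bin of $M$ codewords to each of exponentially many messages. As emphasized in [2], a doubly exponential guarantee survives a union bound over the messages. Theorem 2 therefore gives weights for all bins at once. For every symmetric eavesdropper channel on the given alphabets, the outputs under any two messages are then within $2e^{-n(E_\infty(R-\varepsilon)-\varepsilon)}$ in total variation. The encoder does not need to know the eavesdropper's noise distribution.

The cost in reliability is negligible. With the decoder unchanged, each message's error probability grows by a factor of at most $1+e^{-\varepsilon n/5}$. In the other direction, for $I(X;Y)<R<R_\infty$, Theorem 1 and the same union bound show that no bin can approach $Q_{Y^n}$ with a better exponent under any selection rule.

The weights also give an exact guarantee. Suppose that $\alpha\le1-1/q$ and $h(\alpha)+\alpha\log(q-1)<R-\varepsilon$. Every character with at most $\alpha n$ nontrivial coordinates then lies in $\Lambda(R-\varepsilon)$. Any $\lfloor\alpha n\rfloor$ transmitted symbols are consequently uniform under every message, and an adversary who reads only those symbols learns nothing.

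Two exponents are not determined here: that of the best weights for asymmetric channels, and that of the best equally weighted subcode above $R_1$. Theorem 1 concerns random codebooks and does not bound arbitrary designed ones.
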